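# Sharp Limits on Spurious Terms in Sparsity-Promoting Integral Concurrent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often the sparsity-promoting integral concurrent learning (SP-ICL) law can activate library terms that are absent from the plant. The setting is continuous-time and noise-free, with an exact parametrization, a bounded regressor, a full-rank history stack, and a diagonal adaptation gain. The answer is governed by one explicit index $M$, which involves neither the regularization weight nor the library size. If $M<1$, all spurious terms vanish in finite time. For each $M>1$, we compute exactly the worst-case long-run fraction of time with at least $m$ spurious terms, taken over all closed loops of index $M$. When $M^2$ is an integer and $m\ge M^2$, this fraction is $\big(\frac{M^2-1}{M^2+1}\big)^{m-M^2}$. The matching examples are linear plants with smooth references and perfectly conditioned stacks. In them, every term of an arbitrarily large library is active simultaneously for a positive fraction of time, however small the regularization weight is.

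## I. Introduction

An adaptive controller that also identifies its plant is most useful when the resulting model is small enough to interpret. Concurrent learning [1] and its integral form [2] estimate parameters from recorded data without persistent excitation. Sparse regression [3] selects a few terms from a large library. The SP-ICL law of Satharasi, Ogri, Qureshi, Volle, and Kamalapurkar [4] combines these ideas by implementing an $\ell_1$ penalty as a sliding mode.

The guarantee stated in [4] is ultimate boundedness of the tracking and estimation errors, as is that of the directional forgetting extension [5]. Sparsity is assessed in [4] by counting false positives in simulation. An error bound does not control this count, which raises the question of what sparsity guarantee can hold.

Related algorithms suggest that the count should be capped. Under a restricted eigenvalue condition, the Lasso selects a number of terms at most proportional to the true sparsity [6]. The closest dynamic result is due to Balavoine, Rozell, and Romberg [7]. Under restricted isometry and threshold conditions, they cap the active set at all times for two soft-thresholding algorithms with time-varying inputs. Saoud [8] gives finite-time identification criteria for an autonomous primal–dual flow that resembles SP-ICL with a constant regressor. On the negative side, stochastic proximal gradient methods can fail to identify the support [9], [10]. None of these results gives the worst-case distribution of the count in a feedback loop.

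This paper computes that distribution for SP-ICL with exact data, a bounded regressor, and a full-rank stack. The gains, the sparsity, and the bounds on the regressor and stack combine into an index $M$. At an equilibrium there are at most $M^2$ spurious terms. Along trajectories, no cap in terms of $M$ exists once $M>1$, even if the true parameter has one nonzero entry. Instead, the count has a geometric tail with ratio $q=(M^2-1)/(M^2+1)$, and its worst case is found exactly, including the prefactor. The same ratio governs the sizes of the spurious coefficients, and the peak count when the forcing is Lipschitz in time.

The main difficulty is that a coefficient remains nonzero for some time after the force that activated it is removed. Activations can therefore accumulate across time scales. This effect is related to the exponential integrability of the vector-valued maximal function of Fefferman and Stein [11], which suggests a geometric tail but does not supply its constants. We obtain the constants from a Lyapunov function that weights the spurious coefficients by rank. Rank-dependent weights also appear in SLOPE [12], but here the smaller coefficients receive the larger weights. The equality cases of the Lyapunov inequality then dictate the worst reference.

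## II. Problem Formulation

Consider the plant $\dot x=Y(x)\theta+g(x)u$, where $\theta\in\mathbb R^p$, $\|\theta\|\le r_\theta$, and $g$ has a right inverse $g^+$. Let $e=x-x_d$ and $\tilde\theta=\theta-\hat\theta$. The controller of [4] is $u=g^+(x)(\dot x_d-Y(x)\hat\theta-Ke)$. Together with the SP-ICL law, it yields

$$
\begin{aligned}
\dot e&=-Ke+Y\tilde\theta,\\
\dot{\hat\theta}&=\Gamma\big(Y^\top e+\gamma\mathcal Y\tilde\theta-\gamma\lambda\sigma-\varpi\hat\theta\big),\qquad \sigma\in\operatorname{SGN}(\hat\theta).
\end{aligned}\tag{1}
$$

Here $\gamma,\lambda>0$, and $K=K^\top\succeq kI$ with $k>0$. The gain $\Gamma\succ0$ is diagonal, with smallest and largest entries $\underline\Gamma$ and $\overline\Gamma$. The map $\operatorname{SGN}$ is the componentwise sign, with value $[-1,1]$ at zero.

The term $\varpi\hat\theta$ represents the smooth projection [13, App. E] associated with the ball of radius $r_\theta$. We use only that $\varpi\ge0$, and that $\varpi=0$ when $\|\hat\theta\|<r_\theta$. Solutions are locally absolutely continuous, and all differential relations hold almost everywhere.

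The history stack matrix is

$$
\mathcal Y=\sum_{i=1}^N\frac{Y_{f}(t_i)^\top Y_{f}(t_i)}{1+\kappa\|Y_{f}(t_i)\|^2},\qquad Y_f(t)=\int_{t-T}^tY(x(\tau))\,d\tau .
$$

The selection rule [4, Alg. 1] stores the first $N$ samples. Once $\lambda_{\min}(\mathcal Y)$ meets a target, the rule exchanges a stored sample for a new one only if the target remains met.

Let $S$ be the support of $\theta$, let $s=|S|$, and let $Z$ be its complement. Subscripts $S$ and $Z$ select entries or columns.

**Assumption 1.** The solution exists for all $t\ge0$. There is a time $t_s$ such that, for $t\ge t_s$,

$$
0\prec\underline yI\preceq\mathcal Y(t)\preceq\overline yI,\qquad \|Y(x(t))\|\le\overline Y,\qquad \|Y_Z(x(t))\|\le\overline Y_Z .
$$

Such constants exist for every bounded trajectory that meets the rank condition of [4]. The stack may keep changing. Define the *index* of the closed loop as

$$
M=\frac{\chi\sqrt s}{\underline y}\left(\frac{\overline y-\underline y}{2}+\frac{\overline Y\,\overline Y_Z}{k\gamma}\right),\qquad
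\chi^2=\max\left\{\frac{\overline\Gamma}{\underline\Gamma},\frac{\gamma\underline y\,\overline\Gamma}{2k}\right\}.\tag{2}
$$

The number of spurious terms is $F(t)=\#\{j\in Z:\hat\theta_j(t)\ne0\}$. The objective is to find, for each integer $m\ge1$, the worst possible value of

$$
D_m=\limsup_{t\to\infty}\frac1t\,\big|\{\tau\in[0,t]:F(\tau)\ge m\}\big| .
$$

To express the answer for $M>1$, let

$$
\alpha=\tfrac12(M-M^{-1}),\qquad \beta=\tfrac12(M+M^{-1}),\qquad q=\frac\alpha\beta=\frac{M^2-1}{M^2+1},
$$

so that $\alpha+\beta=M$ and $\beta^2=\alpha^2+1$. Let $a=\lceil\alpha^2\rceil$, $\ell=\lceil M^2-\beta^2\rceil$, and $b=M^2-\ell$. Define

$$
P_m(M)=\begin{cases}1,&m\le M^2,\\[1mm] \dfrac{M-\sqrt a}{M-\sqrt b}\;q^{\,m-a-\ell},&m>M^2.\end{cases}\tag{3}
$$

**Remark 1.** The following properties are used below.

- We have $a,\ell\ge1$, $\alpha^2\le a<\beta^2$, and $\alpha^2<b\le\beta^2$. Hence the fraction in (3) lies in $[q,1/q]$, and $a+\ell<M^2+1$.
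- If $m>M^2$, then $m\ge a+\ell$, and equality implies $b<a$. It follows that $P_m\le1$ and
$$
q^{m-M^2+2}\le P_m\le q^{m-M^2-2}.\tag{4}
$$
- If $M^2$ is an integer, then $\alpha^2$ is not, so $a=b$. In this case $P_m=q^{m-M^2}$ for $m\ge M^2$.
- The integers $a$ and $\ell$ are ceilings of continuous increasing functions of $M$, and the two expressions in (3) agree at $M^2=m$. Thus $P_m$ is left-continuous in $M$.

## III. Lyapunov Function Design

In this section, the spurious coefficients are isolated and the rank weights are constructed. Let $y_c=(\overline y+\underline y)/2$, and define the *load*

$$
f=\frac1{\gamma\lambda}\Big(Y^\top e+\gamma(\mathcal Y-y_cI)\tilde\theta\Big)_Z .
$$

For $j\in Z$, let $v_j=|\hat\theta_j|/(\gamma\lambda\Gamma_{jj})$, and let $\nu=\gamma\underline y\,\underline\Gamma$. Since $\tilde\theta_j=-\hat\theta_j$, (1) gives

$$
\dot v_j\le|f_j|-1-\nu v_j\qquad\text{whenever }v_j>0.\tag{5}
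$$

The first lemma is a routine energy estimate, included to fix the constants.

**Lemma 1.** Let $R=\chi\lambda\sqrt s/\underline y$. Under Assumption 1,

$$
\limsup_{t\to\infty}\|\tilde\theta\|\le R,\qquad \limsup_{t\to\infty}\|e\|\le\overline YR/k,\qquad \limsup_{t\to\infty}\|f\|\le M .
$$

*Proof.* Let $V=\|e\|^2+\tilde\theta^\top\Gamma^{-1}\tilde\theta$. We have $\tilde\theta^\top\sigma=\tilde\theta_S^\top\sigma_S-\|\hat\theta_Z\|_1\le\sqrt s\|\tilde\theta\|$. Also $\varpi\tilde\theta^\top\hat\theta\le0$, because $\varpi>0$ requires $\|\hat\theta\|\ge\|\theta\|$. Therefore, for $t\ge t_s$,

$$
\dot V\le-2k\|e\|^2-2\gamma\underline y\|\tilde\theta\|^2+2\gamma\lambda\sqrt s\|\tilde\theta\|\le-\min\{2k,\nu\}V+\gamma\lambda^2s/\underline y .
$$

The first bound follows from $\|\tilde\theta\|^2\le\overline\Gamma V$. The second follows from the equation for $e$. The third follows from these two and $\|\mathcal Y-y_cI\|\le(\overline y-\underline y)/2$. ∎

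**Lemma 2.** Let $M>1$ and $m>M^2$. There are weights $w_1,\dots,w_m>0$ such that $W_i=\sum_{j\le i}w_j$, $Q_i=(\sum_{j\le i}w_j^2)^{1/2}$, and $H_i=MQ_i-W_i$ satisfy

$$
H_i\le1\quad(0\le i<m),\qquad H_m=1-\frac1{P_m},\qquad W_m\ge\frac4{P_m}.\tag{6}
$$

*Proof.* Let $r=m-\ell\ge a$, and set

$$
c_j=\begin{cases}j,&1\le j\le a,\\ \beta^2,&a<j\le r,\\ b+j-r,&r<j\le m.\end{cases}\tag{7}
$$

Define $w_1=1/\big(\sqrt a(M-\sqrt a)\big)$, and $w_j=Q_{j-1}/\sqrt{c_j-1}$ for $j\ge2$. Then, for every $j$,

$$
Q_j=w_j\sqrt{c_j},\qquad Q_{j-1}=w_j\sqrt{c_j-1},\tag{8}
$$

and consequently

$$
H_j-H_{j-1}=w_j\left(\frac{M}{\sqrt{c_j}+\sqrt{c_j-1}}-1\right).
$$

Since $M=\beta+\sqrt{\beta^2-1}$, this increment has the sign of $\beta^2-c_j$. Hence $H_j$ increases on the first block of (7), is constant on the second, and decreases on the third.

The first $a$ weights are equal, so $Q_a=1/(M-\sqrt a)$ and $H_a=1$. This proves the first claim.

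On the second block $Q_j=Q_{j-1}/q$, so $(M-\sqrt b)Q_r=1/P_m$. The last $\ell$ weights all equal $Q_r/\sqrt b$, and $Q_m=Mw_m$. Using $W_r=MQ_r-1$,

$$
H_m=(M^2-\ell)w_m-MQ_r+1=1-(M-\sqrt b)Q_r=1-1/P_m .
$$

Finally, $H_m\le0$ gives

$$
W_m\ge M^2w_m=\frac{M^2}{P_m\sqrt b\,(M-\sqrt b)}\ge\frac4{P_m}.\qquad∎
$$

## IV. Sparsity Analysis

**Theorem 1.** Consider a solution of (1) that satisfies Assumption 1. If $M<1$, then $F(t)=0$ for all sufficiently large $t$. If $M>1$, then the following hold.

1. For every $m\ge1$, $D_m\le P_m(M)$.
2. If $M^2<m\le|Z|$, the $m$-th largest of the numbers $|\hat\theta_j|$, $j\in Z$, has limit superior at most $\dfrac{\overline\Gamma}{\underline\Gamma}\dfrac{\lambda}{4\underline y}P_m(M)$.
3. If $f$ is Lipschitz in time with constant $\omega>0$ on some half-line, then
$$
\limsup_{t\to\infty}F(t)\le2(M+1)^2+\frac{\log(1+\omega/\nu)}{\log(1/q)} .
$$

*Proof.* If $M<1$, then by Lemma 1 and (5), each positive $v_j$ eventually decreases at rate at least $(1-M)/2$. It therefore reaches zero and stays there. Assume from now on that $M>1$.

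*Part 1 - Lyapunov inequality:* Fix $m$ with $M^2<m\le|Z|$, since statement 1 is trivial otherwise. Let $v_{(1)}\ge v_{(2)}\ge\cdots$ be the ordered values of the $v_j$. With the weights of Lemma 2, define

$$
L=\sum_{j=1}^mw_jv_{(j)}\ge0 .
$$

Sorting is a Lipschitz map, so each $v_{(j)}$ is locally absolutely continuous. Such a function has zero derivative almost everywhere on its zero set. Apply this fact to each $v_{(j)}$ and to each of the finitely many differences $v_{(j)}-v_i$. At almost every time, $\dot v_{(j)}=0$ if $v_{(j)}=0$, and $\dot v_{(j)}=\dot v_{\pi(j)}$ for any ordering $\pi$ that sorts $v$ at that time.

Let $i=\min\{F(t),m\}$. By (5) and the Cauchy–Schwarz inequality,

$$
\dot L\le\sum_{j\le i}w_j\big(|f_{\pi(j)}|-1\big)-\nu L\le\|f\|Q_i-W_i-\nu L .
$$

Lemmas 1 and 2 then give, as $t\to\infty$,

$$
\dot L\le-\nu L+1-\frac{\mathbf 1_{\{F\ge m\}}}{P_m}+o(1).\tag{9}
$$

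*Part 2 - Frequency and size:* Integrate (9), divide by the elapsed time, and use $L\ge0$. The result is $D_m\le P_m$.

Inequality (9) also gives $\limsup L\le1/\nu$. Since $L\ge W_mv_{(m)}$, (6) yields $\limsup v_{(m)}\le P_m/(4\nu)$. Statement 2 follows from $|\hat\theta_j|\le\gamma\lambda\overline\Gamma v_j$.

*Part 3 - Peak count:* Let $\overline F=\limsup F$. Take arbitrarily large $t$ with $F(t)=\overline F$, and let $I=[t-1/\omega,t]$. By Minkowski's inequality,

$$
\Big(\sum_{j\in Z}\max_If_j^2\Big)^{1/2}\le\|f(t)\|+\int_I\|\dot f\|\le M+1+o(1).
$$

If $v_j(t)>0$ and $v_j$ vanishes somewhere in $I$, then (5) forces $\max_I|f_j|>1$. For large $t$, there are at most $\lfloor(M+1)^2\rfloor$ such indices. Thus $F\ge m$ throughout $I$, where $m=\overline F-\lfloor(M+1)^2\rfloor$.

If $m\le M^2$, statement 3 holds. Otherwise, integrate (9) over $I$ and let $t\to\infty$ to obtain $0\le1/\nu+(1-1/P_m)/\omega$. By (4),

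$$
m\le M^2+2+\frac{\log(1+\omega/\nu)}{\log(1/q)} .
$$

The claim follows because $M^2+2\le(M+1)^2$. ∎

## V. Worst-Case Example

In this section, the bounds of Theorem 1 are shown to be sharp. We first construct a load profile from the equality cases of Lemma 2. We then make the tracking error generate that load.

**Lemma 3.** Let $M>1$, $m\ge1$, $\delta\in(0,1/2)$, and $P=P_m(M)$. There is a smooth function $\psi:\mathbb R\to[0,\infty)^m$, supported in $[0,1+\delta]$, with $\|\psi\|\le1$ and $\|\psi'\|\le4/(\delta^2P)$. There are also times $\varsigma_j\in[0,1-P]$ such that, for every $j$,

$$
M\int_{\varsigma_j}^{\varsigma}\psi_j\ge(1-\delta)(\varsigma-\varsigma_j)\qquad\text{for all }\varsigma\in J:=[1-(1-\delta)P,\,1].\tag{10}
$$

*Proof.* We first find a step function $\psi^0\ge0$, supported in $[0,1]$, with $\|\psi^0\|\le1$. Its $j$-th entry will vanish before $\varsigma_j$ and satisfy

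$$
M\int_{\varsigma_j}^\varsigma\psi^0_j\ge\varsigma-\varsigma_j\qquad\text{for }\varsigma\in[\varsigma_j,1].\tag{11}
$$

If $m\le M^2$, take $\varsigma_j=0$ and $\psi_j^0=m^{-1/2}$ on $[0,1)$.

If $m>M^2$, use the numbers $c_j,w_j,Q_j$ from Lemma 2. By Remark 1, for $j<m$ we have $c_j<c_m=M^2$ and $c_{j+1}\le c_j+1$. Define $d_1=1$, $d_{m+1}=0$, and

$$
d_{j+1}=d_j\,\frac{M-\sqrt{c_j}}{M-\sqrt{c_{j+1}-1}}\qquad(1\le j<m).\tag{12}
$$

The sequence $d_j$ is nonincreasing. The factors in (12) equal one for $j<a$ and for $j>r$. Multiplying the others gives

$$
d_m=\frac{(M-\sqrt a)\,\alpha^{r-a}}{\beta^{r-a}\,(M-\sqrt b)}=P .
$$

By (8) and (12), for $j<m$,

$$
\frac{d_j}{w_j}-\frac{d_{j+1}}{w_{j+1}}=\frac{M(d_j-d_{j+1})}{Q_j},\qquad\text{and}\qquad \frac{d_m}{w_m}=\frac{Md_m}{Q_m}.\tag{13}
$$

Set $\varsigma_j=1-d_j$. On $[\varsigma_i,\varsigma_{i+1})$, define

$$
\psi^0=(w_1,\dots,w_i,0,\dots,0)/Q_i .
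$$

Summing (13) from $j$ to $m$ shows that $M\int_{\varsigma_j}^1\psi_j^0=d_j$. Thus (11) is an equality at both endpoints. Since $\psi_j^0$ is nonincreasing on $[\varsigma_j,1)$, concavity gives (11) in between.

Now let $\psi=\psi^0*\phi$. Here $\phi\ge0$ is smooth, has unit integral, is supported in $[0,\delta^2P]$, and satisfies $\int|\phi'|\le4/(\delta^2P)$. The support and norm bounds follow. For $\varsigma\in J$ we have $\varsigma-\varsigma_j\ge\delta P$, and hence

$$
M\int_{\varsigma_j}^\varsigma\psi_j\ge M\int_{\varsigma_j}^{\varsigma-\delta^2P}\psi^0_j\ge\varsigma-\varsigma_j-\delta^2P\ge(1-\delta)(\varsigma-\varsigma_j).\qquad∎
$$

Consider the linear plant with state $x=(x_1,\xi)\in\mathbb R\times\mathbb R^p$,

$$
\dot x_1=\xi^\top\theta+u_1,\qquad\dot\xi=u_2,\qquad Y(x)=\begin{bmatrix}\xi^\top\\0\end{bmatrix}.\tag{14}
$$

Let the first $s$ entries of $\theta$ equal one and the rest equal zero. Select $r_\theta=2\sqrt s$, $K=kI$, $\Gamma=\eta I$, and a reference $x_d=(0,\varphi)$.

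**Theorem 2.** Fix $1<M_0<M$ and $k,\gamma,y>0$. Suppose that one of the following holds.

- (A) The numbers $\eta\in(0,2k/(\gamma y)]$ and $C_0\in(0,1)$ are arbitrary, and $s$ is sufficiently large.
- (B) The sparsity $s\ge1$ is arbitrary, $\eta$ is sufficiently small, and $C_0=\frac12(\eta\gamma y/k)^2$.

Then there is $C_1>0$ with the following property. For every $m\ge1$ and $p=s+m$, there are a smooth, eventually periodic $\varphi$ and settings for the selection rule of [4] such that, for every $\lambda\in(0,y/\sqrt s)$, every solution for (14) with $\xi(0)=\varphi(0)$ and $\|\hat\theta(0)\|\le r_\theta$ satisfies:

1. Assumption 1 holds with $\mathcal Y=yI$ and index $M$, and $\hat\theta_S$ is eventually positive.
2. $D_m\ge C_0P_m(M_0)$.
3. $\limsup_{t\to\infty}\min_{j\in Z}|\hat\theta_j(t)|\ge\lambda P_m(M_0)/C_1$.
4. The load $f$ is eventually Lipschitz with constant $C_1/P_m(M_0)$.

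The requirements on $s$ in (A) and on $\eta$ in (B) do not depend on $m$ or $\lambda$.

*Proof.* Choose $\delta\in(0,1/2)$ with $(1-\delta)^3M\ge(1+\delta)M_0$. In case (A), require also $(1-\delta)/(1+\delta)\ge C_0$. Let $P=P_m(M_0)$, and take $\psi$ from Lemma 3 applied with $M_0$.

Let $\rho=s^{-1/4}$ in case (A) and $\rho=1$ in case (B). Define

$$
\mu=\frac{M}{\rho\sqrt s},\qquad \overline Y=\sqrt{\mu k\gamma y},\qquad \overline Y_Z=\rho\overline Y,\qquad \varepsilon=\frac{\eta\gamma y}{k}.
$$

Since $\varepsilon\le2$, we have $\chi=1$. With $\underline y=\overline y=y$, the index (2) then equals $M$. The reference will satisfy $\|\varphi\|\le\overline Y$ at all times.

*Part 1 - History stack:* The equation for $e$ gives $\xi\equiv\varphi$. The projection keeps $\hat\theta$ bounded [4, Lemma 2], so $e$ is bounded and solutions are global.

Select $N=p$, $\kappa=1/(2y)$, $T=\sqrt{2y}/\overline Y$, and eigenvalue target $y$. Take the first $p$ samples at times $2iT$, $i=1,\dots,p$. On $[(2i-1)T,2iT]$, let $\varphi$ equal $\overline Y$ times the $i$-th unit vector. These samples give $\mathcal Y=yI$.

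Every sample satisfies $\|Y_f\|\le\overline YT$, so it contributes at most $y$ to the trace of $\mathcal Y$. After any accepted exchange, the trace is thus at most $py$ and the least eigenvalue is at least $y$. Hence $\mathcal Y=yI$ forever.

Interpolate $\varphi$ smoothly within the ball of radius $\overline Y$, between these intervals and up to $t_s=(2p+1)T$.

*Part 2 - Scaled dynamics:* For $t\ge t_s$, use the time $\tau=\eta\gamma y(t-t_s)$, and set

$$
\varphi_S=\overline YA(\tau)\mathbf 1/\sqrt s,\qquad \varphi_Z=\overline Y_ZB(\tau),
$$

where $\mathbf 1$ is the all-ones vector. The smooth periodic functions $A$ and $B$ are chosen below so that $\|B\|\le1$ and $A^2+\rho^2\|B\|^2\le1$. Assumption 1 then holds.

Since $R=\lambda\sqrt s/y<1$, Lemma 1 shows that eventually $\hat\theta_S>0$ and $\varpi=0$. This proves statement 1.

Define

$$
z=\frac{ke_1}{\overline YR},\qquad\zeta=\frac{y\,\mathbf 1^\top\tilde\theta_S}{\lambda s},\qquad\vartheta=\frac{y\,\hat\theta_Z}{\lambda}.
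$$

With primes denoting $d/d\tau$, (1) eventually gives

$$
\begin{aligned}
\varepsilon z'&=-z+A\zeta-\rho s^{-1/2}B^\top\vartheta,\\
\zeta'&=1-\zeta-\mu Az,\\
\vartheta'&\in MzB-\vartheta-\operatorname{SGN}(\vartheta),
\end{aligned}\tag{15}
$$

and $f=MzB$. Neither (15) nor the reference depends on $\lambda$.

By Lemma 1, $\limsup|z|\le1$. Since $\varepsilon z'=-z+\varphi^\top\tilde\theta/(\overline YR)$, eventually $|z|\le2$ and $|z'|\le4/\varepsilon$. Moreover,

$$
|\zeta-1|'\le-|\zeta-1|+\mu|Az|,\qquad\|\vartheta\|'\le-\|\vartheta\|+M|z|\|B\| .\tag{16}
$$

*Part 3 - One burst:* A *burst* of scale $h\le\delta$ is an interval $[\tau_0,\tau_0+(1+\delta)h]$ on which $B(\tau)=\psi((\tau-\tau_0)/h)$. Suppose that

$$
\vartheta(\tau_0)\ge0\quad\text{and}\quad z\ge1-\delta\ \text{ throughout the burst}.\tag{17}
$$

A negative $\vartheta_j$ would have positive derivative, so $\vartheta\ge0$ during the burst. Also $\vartheta_j'\ge(1-\delta)MB_j-\vartheta_j-1$.

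For $\varsigma\in J$, integrate this inequality from $\tau_0+h\varsigma_j$ to $\tau_0+h\varsigma$. Using $\exp(-h)\ge1-\delta$ and (10),

$$
\begin{aligned}
\vartheta_j(\tau_0+h\varsigma)&\ge h\Big[(1-\delta)^2M\int_{\varsigma_j}^\varsigma\psi_j-(\varsigma-\varsigma_j)\Big]\\
&\ge h\Big[(1-\delta)^3\frac M{M_0}-1\Big](\varsigma-\varsigma_j)\ \ge\ h\delta^2P .
\end{aligned}\tag{18}
$$

Thus all $m$ spurious coefficients are positive on an interval of length $h(1-\delta)P$. It remains to arrange (17) for all late bursts.

*Part 4 - Case (A):* Let $A\equiv\sqrt{1-\rho^2}$, and let $B$ consist of consecutive bursts of scale $h=\delta$. By (16), $\limsup|\zeta-1|\le\mu$ and $\limsup\|\vartheta\|\le M$. Here $\mu=Ms^{-1/4}$, so (15) gives

$$
\liminf z\ge\sqrt{1-s^{-1/2}}\,\big(1-Ms^{-1/4}\big)-Ms^{-3/4}.
$$

The right side exceeds $1-\delta$ for large $s$. Then $MzB\ge0$ eventually, and any negative entry of $\vartheta$ increases at rate at least one until it vanishes. Hence (17) holds for all late bursts, and

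$$
D_m\ge\frac{1-\delta}{1+\delta}P\ge C_0P .
$$

*Part 5 - Case (B):* Let $A$ and $B$ have period one. At the start of each period, $A$ rises smoothly from $0$ to $1$ in time $\varepsilon^2$. It stays at $1$ for time $\sqrt\varepsilon$, then returns to $0$ in time $\varepsilon^2$. One burst of scale $h=\varepsilon^2$ follows immediately. Outside this pulse $A=0$, and outside the burst $B=0$.

For small $\varepsilon$, we have $h\le\delta$, and the pulse and burst occupy at most $2\sqrt\varepsilon$ of each period. Since $\mu\le M$ and $|z|\le2$, (16) bounds the limits superior of $|\zeta-1|$ and $\|\vartheta\|$ by

$$
\frac{4M\sqrt\varepsilon}{1-\exp(-1)}<7M\sqrt\varepsilon .
$$

Between bursts, $B=0$ for a time of at least $1/2$, and each nonzero $|\vartheta_j|$ decreases at rate at least one. If $7M\sqrt\varepsilon\le1/2$, every late burst therefore starts with $\vartheta=0$.

While $A=1$, we have $\varepsilon z'=-z+\zeta$. At the end of that interval, $z\ge1-7M\sqrt\varepsilon-3\exp(-1/\sqrt\varepsilon)$. The burst ends at most $3\varepsilon^2$ later, and $|z'|\le4/\varepsilon$. Throughout the burst, therefore,

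$$
z\ge1-7M\sqrt\varepsilon-3\exp(-1/\sqrt\varepsilon)-12\varepsilon .
$$

This exceeds $1-\delta$ for small $\varepsilon$. Hence (17) holds, and $D_m\ge\varepsilon^2(1-\delta)P\ge C_0P$.

*Part 6 - Remaining statements:* In both cases, $h$ and $\delta$ are independent of $m$. Statement 3 follows from (18) and $\hat\theta_Z=\lambda\vartheta/y$. Statement 4 follows from $P\le1$ and

$$
\|\dot f\|\le\eta\gamma yM\left(\frac4\varepsilon+\frac8{h\delta^2P}\right).\qquad∎
$$

**Corollary 1.** For every $M>1$ and $m\ge1$, the supremum of $D_m$ over all plants, references, and gains for which (1) satisfies Assumption 1 with index $M$ is exactly $P_m(M)$.

*Proof.* Theorem 1 gives the upper bound. In Theorem 2(A), let $C_0\uparrow1$ and $M_0\uparrow M$, and use the left-continuity in Remark 1. ∎

## VI. Discussion

The smallest cases illustrate the result. At an equilibrium, (5) requires $|f_j|\ge1$ for every spurious term, so $F\le M^2$. With $M^2=2$, an equilibrium thus has at most two spurious terms. Along trajectories, the worst-case fraction of time with at least $m\ge2$ of them is $3^{2-m}$. For $m=3$, the step load $M\psi^0$ takes the successive values

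$$
(\sqrt2,\,0,\,0),\qquad\big(\tfrac{\sqrt2}3,\,\tfrac43,\,0\big),\qquad\big(\tfrac13,\,\tfrac{2\sqrt2}3,\,1\big),
$$

for approximately $0.61$, $0.06$, and $0.33$ of the cycle. Each new term takes most of the load while the earlier terms decay.

Reducing $\lambda$ does not remove this behavior. In Theorem 2, the data are exact, the stack is a multiple of the identity, and the minimizer of the regularized cost of [4] has the correct support. However, the penalty biases the true coefficients by an amount proportional to $\lambda$. The tracking error feeds this bias into the other coefficients, where it competes with a threshold that is also proportional to $\lambda$. Case (A) covers the gains simulated in [4], although the plant and reference differ.

The other conclusions of Theorem 1 are sharp in their rates. Let $q_0=(M_0^2-1)/(M_0^2+1)$, which tends to $q$ as $M_0\uparrow M$. By (4), statement 3 of Theorem 2 shows that the $m$-th spurious coefficient can reach order $\lambda q_0^m$. Statements 2 and 4 show that the peak count can reach $\log\omega/\log(1/q_0)-O(1)$. Neither the ratio $q$ nor the coefficient $1/\log(1/q)$ can therefore be lowered. Case (B) establishes this already for $s=1$, and shows that the threshold $M=1$ cannot be raised.

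These bounds also limit the practical damage. The sorted spurious coefficients decay geometrically. Discarding estimates smaller than $\epsilon\lambda$ eventually leaves at most $\log(1/\epsilon)/\log(1/q)+O(1)$ false positives as $\epsilon\to0$, whatever the library size. The references in Theorem 2 become faster as $m$ grows, and statement 3 of Theorem 1 shows that a rapidly varying load is necessary.

Three restrictions should be noted. The exact prefactor in Corollary 1 is approached with large $s$; for fixed $s$, only the threshold and the geometric ratio are shown to be sharp. The examples use only the tracking term in (2), so the stack term is not claimed to be sharp by itself. The borderline $M=1$, missed true terms, and sampled implementations are not treated.

## VII. Conclusion

This paper gives the best possible bound, in terms of the index (2), on how often continuous-time SP-ICL selects spurious terms when the data are exact, the regressor is bounded, and the stack has full rank. Below $M=1$, spurious terms disappear in finite time. For every $M>1$, suitable references activate an arbitrarily large library all at once, and the worst-case frequency of at least $m$ spurious terms is exactly (3).

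It remains open whether thresholding a filtered state, as in [7], can restore a cap on the count while preserving closed-loop stability under the same assumptions.
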